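\documentclass[12pt]{article}

\usepackage{amsmath,amssymb,fullpage}
\usepackage[T1]{fontenc}
\usepackage{lmodern}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{observation}{Observation}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\la}{\leftarrow}

\title{Geographic Gossip on Geometric Random Graphs\\ via Unequal Splitting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Narayanan showed that $n$ randomly placed sensors that know their
positions can average their values by gossip with $n^{1+o(1)}$
transmissions. We give a short proof of this theorem, with a better
bound, by using a different protocol. Each sensor keeps a mass as well
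as a value. Two sensors that meet mix their values and split their
combined mass unequally. If the radius of connectivity is a
sufficiently large constant multiple of $\sqrt{\log n/n}$, then with
high probability $O(n\log(n/\epsilon))$ transmissions reduce the
$\ell_2$ error by a factor $\epsilon$, for all inputs at once. The
exchanges are pairwise, independent and identically distributed, and no
sensor controls another. The proof has no recursion. Its main step is
one application of the triangle inequality.
\end{abstract}

\section{Introduction}

A wireless sensor network is commonly modeled by the Geometric Random
Graph $G(n,r)$. Its vertices are $n$ independent uniform points of the
unit square, and two of them can communicate directly if they are at
distance at most $r$. In the averaging problem each sensor starts with a
real number, and all sensors must approximate the mean. Gossip
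algorithms do this through repeated exchanges between randomly chosen
sensors. Since radio use consumes energy, they are compared by the number
of one-hop transmissions they make.

\subsection{Related Work}

Take $r=\Theta(\sqrt{\log n/n})$. Averaging with a random neighbor costs
$\tilde O(n^2)$ transmissions, as shown by Boyd et al.\ \cite{Boyd}.
Dimakis et al.\ \cite{DSW} let sensors use their positions to reach
distant partners, and obtained $\tilde O(n^{1.5})$.

The theorem we reprove is due to Narayanan \cite{Nar}. It says that in
this model the error can be reduced by a factor $\epsilon$, with failure
probability $n^{-O(1)}$, using $n(\log(n/\epsilon))^{O(\log\log n)}$
transmissions. Exchanges are pairwise, and sensors control one another
only by switching each other on or off. His protocol applies non-convex
affine updates in a recursion of depth about $\log\log n$. Its analysis
must bound the errors passed between levels and keep long-range
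exchanges from interrupting local averaging.

Two later results are close to it. B\'en\'ezit et al.\ \cite{Path}
average all the sensors on a route, and prove a bound of
$O(n\log(1/\epsilon))$ on the torus, with failure probability
$\epsilon$. They estimate the entries of the expected update matrix and
apply the canonical path inequality of Diaconis and Stroock. Tsianos and
Rabbat \cite{TR} keep exchanges pairwise and reach accuracy $1/n$ with
$O(n\log n\log\log n)$ transmissions. They elect representatives, run
the levels of a hierarchy in sequence, invoke the known bound for gossip
on grids at each level, and track the accumulated error.

One can also sum the values along a spanning tree with $O(n)$ messages.
This requires building and maintaining a rooted tree, which gossip is
meant to avoid, and our comparisons are with gossip protocols only. The
survey \cite{Survey} discusses this distinction, and also schemes based
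on coalescing random walks.

\subsection{Our Contribution}

Let $\x(t)$ be the vector of values after $t$ clock ticks in the whole
network, and let $\bar x$ be the mean of $\x(0)$. The model is described
in Section~\ref{s:prelim} and the protocol in Section~\ref{s:alg}.

\begin{theorem}\label{t:main}
Let $n\ge2$, $a>0$, $0<\epsilon<1$ and
$432(a+1)\frac{\log n}{n}\le r^2\le 1$. Put
$$T=\left\lceil 8n\log\frac{8n^{a+9}}{\epsilon^2}\right\rceil .$$
With probability greater than $1-n^{-a}$, the protocol makes at most
$n+7T$ transmissions up to tick $T$, and
\begin{equation}\label{e:goal}
\|\x(t)-\bar x\one\|\le\epsilon\,\|\x(0)-\bar x\one\|
\end{equation}
holds for all $t\ge T$ and all $\x(0)\in\R^n$. The expected number of
transmissions up to tick $T$ is at most $n+4T$.
\end{theorem}

For fixed $a$ the cost is $O(n\log(n/\epsilon))$. This implies the bound
of \cite{Nar}, and is $n^{1+o(1)}$ whenever $\log(1/\epsilon)=n^{o(1)}$.
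Exchanges remain pairwise, and there are no elected sensors, counters or
on/off signals. We do not analyze the particular protocol of \cite{Nar}.
In place of its non-convex coefficients, ours uses convex ones and one
additional number per sensor. The proof follows a single quadratic
potential and imports only two standard tail bounds. It needs no
propagation of errors, no canonical paths and no earlier result on
gossip or routing.

Several ingredients are known. Carrying a mass with each value, and
tracking each sensor's contribution separately, come from the Push-Sum
algorithm of Kempe et al.\ \cite{KDG}; see also \cite{Weighted}.
Splitting mass in proportion to fixed weights is the averaging process
studied by Quattropani and Sau \cite{QS}, and its analysis through the
one-step loss of variance is standard \cite{Boyd,AL,QS}. The closest idea
is that of Olshevsky and Tsitsiklis \cite[Sections 3 and 6.1]{OT}, who
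accelerate synchronous consensus by biasing it towards the root of a
spanning tree, and remove the bias by rescaling. What we add is a choice
of partners and weights that each sensor computes locally. It keeps the
weights within a polynomial factor of one another, makes the mean route
length constant, and allows the short proof of Lemma~\ref{l:1}.

\section{Preliminaries}\label{s:prelim}

We work in the model of \cite{DSW,Nar}. The sensors have independent
Poisson clocks of rate $1$, so successive ticks belong to independent,
uniformly random sensors. An exchange finishes before the next tick. A
sensor knows $r$ and its own position. It learns the positions of its
neighbors through one initial broadcast per sensor, and we count these
$n$ transmissions. When $r=\Theta(\sqrt{\log n/n})$, a sensor stores
$O(\log n)$ numbers with high probability, as it does for greedy
geographic routing. As in the earlier analyses, arithmetic is treated as
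exact.

Logarithms are natural and $\|\cdot\|$ is the Euclidean norm. We use
Chernoff's bound, that a binomial variable $N$ of mean $\mu$ satisfies
$\p(|N-\mu|>\mu/2)\le2e^{-\mu/12}$. We also use Hoeffding's bound
\cite{Hoef}, that a sum of $T$ independent variables with values in
$[0,b]$ exceeds its mean by more than $T$ with probability at most
$e^{-2T/b^2}$.

\subsection{Problem Statement}

Given $\epsilon$ and $\delta=n^{-a}$, we want (\ref{e:goal}) to hold for
every input with probability greater than $1-\delta$, after few
transmissions. Probabilities refer to the placement of the sensors, the
clocks and the random choices of the protocol. The constant in
$r=\Theta(\sqrt{\log n/n})$ is left implicit in \cite{Nar}. It has to
grow with $a$, because the graph must be connected with probability
greater than $1-n^{-a}$. We have not optimized it.

\section{Overview of Algorithm}

Think of each sensor as a vessel holding one unit of a solution, whose
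concentration is the sensor's value. The vessels have different widths.
When two sensors meet, they mix their contents and pour the mixture back
so that it stands at the same height in both. Nothing is lost, so a
concentration common to all vessels must equal $\bar x$, whatever the
widths are.

We are therefore free to choose the widths, which we call weights. For
$g=1,2,4,\dots$, a fraction of order $g^{-2}$ of the sensors call
partners $g$ hops away, and these sensors get weight of order $g^4$
relative to the lightest ones. Calls are cheap on average because
$\sum_g g\cdot g^{-2}$ converges. Averaging is fast because, with one
exception, a group of sensors is at least four times as heavy as all its
callers together.

\section{Description of the Algorithm}\label{s:alg}

\subsection{Notation}

Let $m$ be the power of two with $3/r\le m<6/r$. Cut the unit square
into $m^2$ equal square \emph{cells}, indexed by
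$(i,j)\in\{1,\dots,m\}^2$. Sensors in the same cell, or in cells sharing
a side or a corner, are neighbors, since $\sqrt8/m<r$. The number $|C|$
of sensors in a cell $C$ is binomial with mean
$$\mu=n/m^2>nr^2/36\ge12(a+1)\log n>8 .$$
In particular $m^2\le n$. Call the placement \emph{regular} if
$\mu/2\le|C|\le3\mu/2$ for every cell. By Chernoff's bound,
\begin{equation}\label{e:reg}
\p(\text{not regular})\le 2m^2n^{-a-1}=2n^{-a}/\mu<n^{-a}/4 .
\end{equation}

The \emph{span} $g_C$ of $C=(i,j)$ is the largest power of two dividing
both $i$ and $j$. Only the corner cell $R=(m,m)$ has span $m$. For
$C\ne R$, the \emph{target} $C^*$ is the cell obtained by rounding $i$
and $j$ up to multiples of $2g_C$. We set $R^*=R$. For example, when
$m=8$, taking targets gives $(1,3)\to(2,4)\to(4,4)\to(8,8)$. If
$C\neq R$ has span $g$, then
\begin{equation}\label{e:step}
C^*-C\in\{(g,0),\,(0,g),\,(g,g)\}\qquad\text{and}\qquad g_{C^*}\ge2g .
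\end{equation}

A sensor $v\in C$ has \emph{weight} $w_v=g_C^4/|C|$, which it can
compute from its position and its list of neighbors. For the analysis,
put $W=\sum_v w_v$, $\pi_v=w_v/W$ and $\pi(C)=\sum_{v\in C}\pi_v$.

\begin{observation}\label{o:1}
For a regular placement:
\begin{enumerate}
\item[(a)] $\pi_u\ge\pi_v$ whenever $v\in C$ and $u\in C^*$;
\item[(b)] $\sum_{C:\,C^*=D}\pi(C)\le\pi(D)/4$ for every cell $D\ne R$;
\item[(c)] $\pi_v\ge n^{-4}$ for every sensor $v$.
\end{enumerate}
\end{observation}
{\bf Proof:} (a) The weights are equal if $C=R$, and otherwise
$w_u/w_v\ge16/3$. (b) By (\ref{e:step}), the cells with target $D$ have
spans smaller than $g_D$, and there are at most three of each span. Their
total weight is at most $3g_D^4(16^{-1}+16^{-2}+\cdots)=g_D^4/5$, while
$D$ has weight $g_D^4$. (c) We have $w_v\ge1/n$ and
$W\le m^2\cdot m^4\le n^3$. \hfill$\Box$

\subsection{The Protocol}

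Each sensor $v$ holds its value $x_v$ and a \emph{mass} $q_v$, initially
$1$. When the clock of $v\in C$ ticks:
\begin{enumerate}
\item $v$ and a uniformly random sensor $u\in C^*$ tell each other their
values, masses and weights.
\item Both take the value $\dfrac{q_ux_u+q_vx_v}{q_u+q_v}$.
\item They split the mass $q_u+q_v$ between them in the ratio $w_u:w_v$.
\end{enumerate}

For step 1, the packet follows the row, column or diagonal of cells from
$C$ to $C^*$ given by (\ref{e:step}). Each holder hands it to a uniformly
random sensor of the next cell, and the last recipient is $u$. The reply
returns to $v$ through the same cells. Relays only forward packets. If
$C=R$, then $v$ contacts $u$ directly, and nothing happens when $u=v$. If
the packet meets an empty cell, which is impossible for a regular
placement, it is dropped and no update occurs. In all cases the tick
costs at most $2g_C$ transmissions.

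\section{Analyzing the Number of Transmissions}\label{s:cost}

At most $(m/g)^2$ cells have span $g$, so
$$\frac1{m^2}\sum_C 2g_C\le\sum_{g=1,2,4,\dots}\frac2g=4 .$$
Averaged over placements, a tick is equally likely to fall in each cell.
With the initial broadcasts, the expected cost of $T$ ticks is therefore
at most $n+4T$.

Given a regular placement, a tick falls in any one cell with probability
at most $3/(2m^2)$. The costs of the ticks are then independent, lie in
$[0,2m]$, and have mean at most $6$. By Hoeffding's bound, the total
exceeds $n+7T$ with probability at most
$e^{-T/(2m^2)}\le e^{-T/(2n)}\le n^{-a}/4$.

\section{Proof of Correctness}

Fix a regular placement and write $\|\y\|_\pi^2=\sum_v\pi_vy_v^2$. An
exchange between $u$ and $v$ acts on each of the two vectors
$(q_k/\pi_k)_k$ and $(q_kx_k/\pi_k)_k$ by the same linear rule,
\begin{equation}\label{e:rule}
y_u,\;y_v\;\la\;\frac{\pi_uy_u+\pi_vy_v}{\pi_u+\pi_v},
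\end{equation}
which leaves the other coordinates alone. For each sensor $k$, let
$\y^k(t)$ be the result of applying the first $t$ exchanges to
$\e_k/\pi_k$, where $\e_k$ is the $k$th standard basis vector. The two
vectors above start as $\sum_k\y^k(0)$ and $\sum_kx_k(0)\y^k(0)$. By
linearity, their ratio at $v$ is
\begin{equation}\label{e:ratio}
x_v(t)=\frac{\sum_k y^k_v(t)\,x_k(0)}{\sum_k y^k_v(t)} .
\end{equation}

We show that every $y^k_v(t)$ is close to $1$. Let
$$\Phi(t)=\sum_k\|\y^k(t)-\one\|_\pi^2 ,$$
which does not depend on $\x(0)$. By Observation~\ref{o:1}(c),
$\Phi(0)=\sum_k(1/\pi_k-1)\le n^5$. Each vector $\y^k(t)-\one$ evolves by
(\ref{e:rule}), and its $\pi$-weighted mean starts at zero and is
preserved. Since the exchanges are independent, Lemma~\ref{l:1} in the
Appendix shows that $\Phi$ never increases and that
$\E\,\Phi(T)\le n^5e^{-T/(8n)}$. By Markov's inequality,
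\begin{equation}\label{e:markov}
\p\left(\Phi(T)>\frac{\epsilon^2}{4n^4}\right)
\le\frac{4n^9}{\epsilon^2}\,e^{-T/(8n)}\le\frac{n^{-a}}2 .
\end{equation}

Outside this event, Observation~\ref{o:1}(c) gives
$|y_v^k(t)-1|\le\epsilon/2$ for all $k$, all $v$ and all $t\ge T$. Let
$\mathbf d=\x(0)-\bar x\one$, whose coordinates sum to zero. By
(\ref{e:ratio}) and the Cauchy--Schwarz inequality,
$$|x_v(t)-\bar x|
=\frac{\left|\sum_k(y_v^k(t)-1)\,d_k\right|}{\sum_ky_v^k(t)}
\le\frac{(\epsilon/2)\sqrt n\,\|\mathbf d\|}{n/2}
=\frac{\epsilon\|\mathbf d\|}{\sqrt n}.$$
Squaring and summing over $v$ gives (\ref{e:goal}). The failure
probabilities in (\ref{e:reg}), Section~\ref{s:cost} and
(\ref{e:markov}) add up to less than $n^{-a}$. This proves
Theorem~\ref{t:main}. \hfill$\Box$

\section{Concluding Remarks}

As noted in \cite{Nar}, the exponent $1$ cannot be improved. To see
this, take any protocol whose pattern of transmissions does not depend
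on the values, and a run in which (\ref{e:goal}) holds for all inputs.
Let $S$ be a set of $s$ sensors that have not transmitted, with $0<s<n$.
The other sensors cannot tell the indicator vector of $S$ from the zero
input, so they hold $0$. Then (\ref{e:goal}) gives
$(n-s)s^2/n^2\le\epsilon^2s(n-s)/n$, that is, $s\le\epsilon^2n$. For
$\epsilon\le1/2$, at least $3n/4$ sensors must therefore transmit.

If the sensors know $n$ exactly, the mass can be dropped by the
rescaling of \cite[Section 3.2]{OT}. For a regular placement
$W=\sum_Cg_C^4$ depends only on $m$. So $v$ can keep the single number
$y_v$, start it at $x_v(0)/(n\pi_v)$, and update it by (\ref{e:rule}).
Then $y_v(t)-\bar x=\frac1n\sum_k(y^k_v(t)-1)x_k(0)$. On the same event
as before, $\|\y(t)-\bar x\one\|\le\epsilon\|\x(0)\|$ for $t\ge T$. In
this variant the error is measured against $\|\x(0)\|$, and not against
the initial distance from the mean.

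\section{Future Directions}

Narayanan asked for an energy efficient protocol that is completely
decentralized. Ours needs no control of one sensor by another, but the
role of a sensor depends on its position, and most of the mass collects
in a few cells. We have not analyzed sensor failures or lost packets. It
would be useful to have an equally short proof for a pairwise protocol
in which all regions of the square play the same role.

\appendix
\section{Appendix}

Fix a regular placement. Choose a sensor $v$ uniformly at random, and
then $u$ uniformly in the target of the cell of $v$. Let $\y'$ be
obtained from $\y\in\R^n$ by the update (\ref{e:rule}).

\begin{lemma}\label{l:1}
We always have $\|\y'\|_\pi\le\|\y\|_\pi$. If $\sum_k\pi_ky_k=0$, then
$$\E\|\y'\|_\pi^2\le\left(1-\frac1{8n}\right)\|\y\|_\pi^2 .$$
\end{lemma}
{\bf Proof:} Expanding (\ref{e:rule}) and using
Observation~\ref{o:1}(a),
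\begin{equation}\label{e:drop}
\|\y\|_\pi^2-\|\y'\|_\pi^2
=\frac{\pi_u\pi_v}{\pi_u+\pi_v}(y_v-y_u)^2\ge\frac{\pi_v}2(y_v-y_u)^2 .
\end{equation}
This gives the first claim. For the second, let $c$ be the average of
$\y$ over the corner cell $R$, and put $\z=\y-c\one$. Then
$\|\z\|_\pi^2=\|\y\|_\pi^2+c^2$. Write $\bar z_D$ for the average of $\z$
over a cell $D$, so that $\bar z_R=0$. Define $\z^*$ by
$z^*_v=\bar z_{C^*}$ for $v\in C$. By Observation~\ref{o:1}(b),
$$\|\z^*\|_\pi^2=\sum_{D\ne R}\bar z_D^{\,2}\sum_{C:\,C^*=D}\pi(C)
\le\frac14\sum_D\pi(D)\,\bar z_D^{\,2}\le\frac14\|\z\|_\pi^2 .$$
The last step is Jensen's inequality, as $\pi$ is constant on each cell.
The triangle inequality now gives
$$\|\z-\z^*\|_\pi\ge\tfrac12\|\z\|_\pi\ge\tfrac12\|\y\|_\pi .$$
Given $v$, the difference $y_v-y_u$ has mean $z_v-z_v^*$, so its square
has mean at least $(z_v-z_v^*)^2$. Taking expectations in
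(\ref{e:drop}),
$$\|\y\|_\pi^2-\E\|\y'\|_\pi^2\ge\frac1{2n}\|\z-\z^*\|_\pi^2
\ge\frac1{8n}\|\y\|_\pi^2 .$$
\hfill$\Box$

\begin{thebibliography}{99}

\bibitem{AL}
D.~Aldous and D.~Lanoue.
\newblock A lecture on the averaging process.
\newblock {\em Probability Surveys}, 9:90--102, 2012.

\bibitem{Weighted}
F.~B\'en\'ezit, V.~Blondel, P.~Thiran, J.~Tsitsiklis, and M.~Vetterli.
\newblock Weighted gossip: distributed averaging using non-doubly
stochastic matrices.
\newblock In {\em Proc.\ IEEE International Symposium on Information
Theory (ISIT)}, 1753--1757, 2010.

\bibitem{Path}
F.~B\'en\'ezit, A.~G.~Dimakis, P.~Thiran, and M.~Vetterli.
\newblock Order-optimal consensus through randomized path averaging.
\newblock {\em IEEE Transactions on Information Theory}, 56(10), 2010.
arXiv:0802.2587.

\bibitem{Boyd}
S.~Boyd, A.~Ghosh, B.~Prabhakar, and D.~Shah.
\newblock Randomized gossip algorithms.
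\newblock {\em IEEE Transactions on Information Theory},
52(6):2508--2530, 2006.

\bibitem{Survey}
A.~G.~Dimakis, S.~Kar, J.~M.~F.~Moura, M.~G.~Rabbat, and A.~Scaglione.
\newblock Gossip algorithms for distributed signal processing.
\newblock arXiv:1003.5309, 2010.

\bibitem{DSW}
A.~G.~Dimakis, A.~D.~Sarwate, and M.~J.~Wainwright.
\newblock Geographic gossip: efficient aggregation for sensor networks.
\newblock In {\em Proc.\ Information Processing in Sensor Networks
(IPSN)}, 2006. arXiv:cs/0602071.

\bibitem{Hoef}
W.~Hoeffding.
\newblock Probability inequalities for sums of bounded random variables.
\newblock {\em Journal of the American Statistical Association},
58:13--30, 1963.

\bibitem{KDG}
D.~Kempe, A.~Dobra, and J.~Gehrke.
\newblock Gossip-based computation of aggregate information.
\newblock In {\em Proc.\ 44th IEEE Symposium on Foundations of Computer
Science (FOCS)}, 2003.

\bibitem{Nar}
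H.~Narayanan.
\newblock Geographic gossip on geometric random graphs via affine
combinations.
\newblock arXiv:cs/0612012, 2006.

\bibitem{OT}
A.~Olshevsky and J.~N.~Tsitsiklis.
\newblock Convergence speed in distributed consensus and averaging.
\newblock arXiv:math/0612682, 2006.

\bibitem{QS}
M.~Quattropani and F.~Sau.
\newblock Mixing of the averaging process and its discrete dual on
finite-dimensional geometries.
\newblock arXiv:2106.09552, 2021.

\bibitem{TR}
K.~I.~Tsianos and M.~G.~Rabbat.
\newblock Multiscale gossip for efficient decentralized averaging in
wireless packet networks.
\newblock arXiv:1011.2235, 2010.

\end{thebibliography}
\end{document}
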